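# The Minimax Regret of Flickering Multi-Armed Bandits with Arbitrary Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a flickering multi-armed bandit, the $n$ arms are the vertices of a changing random graph, and the learner can only stay put or cross a currently present edge. We determine the minimax regret when the rewards are arbitrary. For every i.i.d. law of directed graphs and every horizon $T$, it equals, up to logarithmic factors and a cap at $T$, the largest over sets of arms $S$ of the smallest attainable value of $Td+\sqrt{T|S|/\rho}$. Here $\rho$ is the rate at which a walker switches between arms of $S$, and $d$ measures the time it spends outside $S$. For Erdős–Rényi graphs this gives $\sqrt{T(n+1/p)}$. For edge-Markovian graphs we prove the same rate at long horizons, with $p$ the smallest stationary edge probability, so the persistence of edges affects only an additive term. We also give an anytime algorithm for heterogeneous Erdős–Rényi graphs with unknown edge probabilities.

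**Keywords:** Online learning; adversarial bandits; dynamic graphs.

## 1. Introduction

A vehicle carries a radio relay through a flooded town. Streets close and reopen as the water moves. The people who need a signal move too, so a site that served many of them in the morning may serve few by evening. The vehicle cannot survey the town once and then park. It must keep comparing sites, and each comparison means either waiting for a street to open or driving through places where the relay is useless.

Chakraborty et al. (2026a) introduced flickering multi-armed bandits (FMAB) to study the intrinsic cost of such local moves. For stationary rewards with smallest gap $\Delta_{\min}$, they analyze an explore-then-commit algorithm with regret $O(n\log(nT)/\Delta_{\min}^2)$. Their guarantee for edge-Markovian graphs needs logarithmic expected degrees and an edge disappearance rate of $O(1/n)$. Their statistical lower bound is the classical one and does not depend on the graph law. They leave non-stationary rewards and adaptive, anytime algorithms open.

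When rewards change, the learner can never stop moving, and mobility enters the leading term of the regret. We identify the property of the graph law that determines this term.

**Contributions.** We prove three results.

1. We characterize the minimax regret of *every* i.i.d. graph law at *every* horizon, with no loss of polynomial factors in any parameter (Theorem 1). The main step shows that if one can switch quickly *somewhere* inside each set of arms, then one can mix quickly toward *every* distribution on the arms.
2. For edge-Markovian graphs with arbitrary edge-specific rates, we show that the long-horizon regret depends only on the stationary edge probabilities (Theorem 2). No stickiness or degree condition is needed.
3. For heterogeneous Erdős–Rényi graphs, a single anytime algorithm attains the minimax rate of the true law, up to an additive term, without knowing that law (Theorem 3).

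**Related work.** Chakraborty et al. (2026b) treat stationary rewards on graph sequences whose walks share a stationary distribution. Zhang et al. (2022) treat them on a fixed graph.

For arbitrary rewards, Exp3 has regret $\tilde O(\sqrt{nT})$ when moves are free (Auer et al., 2002). Unit switching costs raise this to $\tilde\Theta(n^{1/3}T^{2/3})$ (Dekel et al., 2014). See Gan (2026) for the logarithmic factors, Cesa-Bianchi et al. (2026) for feedback graphs, and Altschuler and Talwar (2018) for switching budgets. Our lower bounds use the loss process of Dekel et al. The closest characterization to ours is that of Koren et al. (2017) for metric movement costs. In all of these models any arm can be played in any round. In FMAB the learner cannot choose when a move becomes possible, so it cannot simply sample from its weights.

An i.i.d. FMAB is also an online Markov decision process. Bandit algorithms are known for deterministic (Dekel and Hazan, 2013), uniformly mixing (Neu et al., 2014) and communicating (Dai et al., 2022) processes. Those bounds do not identify the optimal regret of a given graph law.

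## 2. Models and Problem Formulation

Let $A=\{1,\dots,n\}$ with $n\ge2$, and let $T\ge2$. An adversary fixes a starting arm $a_0$ and losses $\ell_t\in[0,1]^A$, a loss being one minus a reward. Graphs $G_1,G_2,\dots$ on $A$ are then drawn from a law $\Psi$. Let $L_t(i)$ consist of $i$ and its out-neighbors in $G_t$. In round $t$ the learner sees $L_t(a_{t-1})$, chooses $a_t$ in this set, and observes only $\ell_t(a_t)$. The minimax regret is
$$
R_T^*(\Psi)=\inf_{\text{learner}}\ \sup_{a_0,\ell}\ \max_{i\in A}\ \mathbb E\sum_{t=1}^T\big(\ell_t(a_t)-\ell_t(i)\big).
$$
The learner knows $\Psi$ and $T$, except in Theorem 3. All our upper bounds apply in particular to stationary random rewards.

The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. The symbols $\tilde O$ and $\tilde\Theta$ also hide fixed powers of $\log T$. We write $\mathbf e_i$ for the unit vectors.

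**I.i.d. graph processes.** Each $G_t$ is drawn independently from one arbitrary law on directed graphs. Edges within a round may be dependent. The heterogeneous Erdős–Rényi (ER) law $\Psi_P$ contains each undirected edge $ij$ independently with probability $p_{ij}\in[0,1]$.

**Edge-Markovian graph processes.** Each undirected edge $ij$ is an independent two-state chain, started in stationarity. It appears with probability $\alpha_{ij}\in(0,1)$ and disappears with probability $\beta_{ij}\in(0,1)$. Its stationary probability is $p_{ij}=\alpha_{ij}/(\alpha_{ij}+\beta_{ij})$.

**Patrols.** Fix an i.i.d. law. A *route* is a randomized rule for moving that ignores losses and stops after $\tau\ge1$ rounds, with $\mathbb E\tau<\infty$. A *patrol* of $S\subseteq A$ is a route that starts at some arm of $S$ and stops at that same arm. A *switch* is a round that ends at an arm of $S$ different from the previously occupied arm of $S$.

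Let $N_{\rm in}$, $N_{\rm out}$ and $N_{\rm sw}$ be the expected numbers of rounds in $S$, rounds outside $S$, and switches. The patrol has *overhead* $d=N_{\rm out}/N_{\rm in}$ and *switching rate* $\rho=N_{\rm sw}/N_{\rm in}$. Define
$$
\Lambda_T(\Psi)=\min\Big\{T,\ \max_{|S|\ge2}\ \inf_{\text{patrols of }S}\Big(Td+\sqrt{T|S|/\rho}\Big)\Big\}.
$$
This quantity involves movement only. Taking $S=A$ shows that $\Lambda_T\ge\min\{T,\sqrt{nT}\}$.

## 3. A Block-Based Learning Algorithm

We describe the algorithm for i.i.d. graphs. It replaces the independent samples of Exp3 by a Markov chain, each transition of which is carried out by a route.

A *plan* for a distribution $x$ assigns a route of duration $\tau_i$ to each starting arm $i$, so that the kernel $Q$ of endpoints satisfies $xQ=x$. Its *overhead* is $\sum_ix_i(\mathbb E\tau_i-1)$. For $x>0$, let $0=\lambda_1\le\dots\le\lambda_n$ be the eigenvalues, in $L^2(x)$, of the form
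$$
\mathcal E(g)=\langle g,(I-Q)g\rangle_x=\tfrac12\sum_{i,j}x_iQ_{ij}(g_i-g_j)^2 .
$$
The plan is *$\kappa$-fast* if $\lambda_m\ge m/\kappa$ for all $m\ge2$. The number $\kappa$ plays the role that $n$ plays in Exp3.

Suppose that every $x$ with $\min_ix_i\ge1/(nT)$ has a $\kappa$-fast plan of overhead at most $d$. Group rounds $2s-1$ and $2s$ into *slot* $s$, with average loss vector $\bar\ell_s$. Group the slots into *blocks* of $B=\lceil6\kappa\log T\rceil$ slots, and put $\eta=\sqrt{\log n/(TB)}$. The learner first travels to a uniformly random arm $b_0$. Block $k$ then works as follows.

- **Weights.** Set $w^k_i\propto\exp(-\sum_{j\le k-2}z_i^j)$ and $x^k_i=(1-1/T)w^k_i+1/(nT)$. Choose such a plan for $x^k$, with kernel $Q_k$.
- **Movement.** Each slot $s$ has a *job* that leads from $b_{s-1}$ to a new arm $b_s$. By a fair coin, the job either stays for one round or follows the plan's route. It starts in round $2s-1$, or after the previous job ends if that is later. Between jobs the learner stays put. Thus $(b_s)$ has kernel $W_k=(I+Q_k)/2$.
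- **Feedback.** Slot $s$ is *punctual* if its job ends in round $2s-1$. The learner then plays $b_s$ in both rounds and sets $y_s=\bar\ell_s(b_s)$. Otherwise the slot is *late*, and $y_s=0$.
- **Estimates.** Let $\mu_s$ be the law of $b_s$ given the history up to block $k-2$ (the uniform law if $k=1$). The learner can compute it from $W_{k-1}$ and $W_k$. Set
$$
\hat\ell^k_i=\sum_{s\in\text{block }k}\frac{y_s\mathbf 1\{b_s=i\}}{\max\{\mu_s(i),w_i^k\}},\qquad z^k_i=\min\{1,\eta\hat\ell_i^k\}.
$$

Conditioning on a delayed history follows Neu et al. (2014). The deliberate downward bias is in the spirit of Kocák et al. (2014).

## 4. Performance Guarantees

We state the results with short sketches. Complete proofs are in the appendices.

### 4.1 Regret for i.i.d. Graphs

**Theorem 1 (Minimax regret of every i.i.d. law).** *For all $n,T\ge2$ and every i.i.d. law $\Psi$,*
$$
\frac{c}{\log T}\,\Lambda_T(\Psi)\ \le\ R_T^*(\Psi)\ \le\ C\log n\,\log T\ \Lambda_T(\Psi).
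$$

*Proof (sketch).* A learner with regret $R$ can be forced to make about $|S|T^2/R^2$ switches while spending only $O(R)$ rounds outside $S$. Its trajectory is then a good patrol (Appendix D). Conversely, a duality argument combines good patrols of different sets into a fast plan for any distribution. The second moment of our estimates is bounded by traces of powers of $W_k$, which are small for fast plans (Appendix A). ∎

**Remark (Two arms can suffice).** A patrol of $S$ may shuttle between just two arms of $S$. The definition of $\Lambda_T$ asks for neither coverage nor mixing. Both follow from taking the maximum over $S$.

### 4.2 Regret for Edge-Markovian Graphs

**Theorem 2 (Persistence affects only an additive term).** *For an edge-Markovian process, let $p=\min p_{ij}$ and $\zeta=\min_{ij}\min\{\alpha_{ij},1-\beta_{ij}\}$. Then*
$$
R_T^*\le C\log n\,\sqrt{T\Big(n+\frac{\log T}{p}\Big)}+C\,\frac{n^4\log^5T}{\zeta^{6}} .
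$$
*If $T\ge\max\{n,p^{-3}\}$, then $R_T^*\ge c\sqrt{T(n+1/p)}/\log T$. In particular,*
$$
R_T^*=\tilde\Theta\big(\sqrt{T(n+1/p)}\big)\qquad\text{for all }T\ge n^7\zeta^{-12}.
$$

*Proof (sketch).* Persistent edges deliver observations in long bursts. These correlate the current weights with the next estimate, which creates an error of order $\sqrt T$ with a coefficient depending on the persistence. The error is a linear function of the current loss vector, and the learner knows its coefficients. Rare jumps to suitably tilted targets shift the expected position so as to cancel it (Appendix B). The lower bound is in Appendix D. ∎

**Remark (Stickiness).** Slowing every edge down by the same factor leaves $p$, and hence the leading term, unchanged. In the homogeneous model the long-horizon regret matches the unconstrained $\tilde\Theta(\sqrt{nT})$ as soon as the mean degree is of constant order. For large $n$, typical graphs of that density are disconnected.

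### 4.3 Regret with Unknown Edge Probabilities

Let $P_\varepsilon$ be the matrix $P$ with all entries below $\varepsilon$ set to zero.

**Theorem 3 (An adaptive, anytime algorithm).** *There is a learner that knows only $n$ and whose regret, for every ER law $\Psi_P$ and every $T$, is*
$$
\tilde O\Big(\inf_{0<\varepsilon\le1}\big\{\Lambda_T(\Psi_{P_\varepsilon})+n/\varepsilon\big\}\Big).
$$
*In particular it is $\tilde O(R_T^*(\Psi_P)+n/p_+)$, where $p_+$ is the smallest positive edge probability.*

*Proof (sketch).* A survey estimates the edge probabilities within a factor of two. The learner then discards edges at random, using observed waiting times, so that the surviving edges follow a known law up to negligible error. Theorem 1 applies to that law (Appendix C). ∎

## 5. Examples

**Corollary 4.** *Let $T\ge n\ge3$. In each case below, $\Lambda_T$ equals the displayed quantity up to constants, and $R_T^*$ equals it up to logarithms.*

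1. *Homogeneous ER graphs with edge probability $p$:* $\ \min\{T,\sqrt{T(n+1/p)}\}$.
2. *A fixed connected undirected graph with independence number $\iota$:* $\ \sqrt{nT}+(\iota-1)^{1/3}T^{2/3}$.
3. *A depot permanently joined to all arms, with every other edge present independently with probability $p$:* $\ \sqrt{nT}+\min\{\sqrt{T/p},\,n^{1/3}T^{2/3}\}$.

*Proof.* We use two facts. Idling at the start of a patrol multiplies $d$ and $\rho$ by any common factor in $(0,1]$. Also,
$$
Td+\sqrt{T|S|/\rho}\ \ge\ (|S|d/\rho)^{1/3}T^{2/3}.\tag{1}
$$

*Case 1.* Move to a random other available arm of $S$ whenever there is one, and stop when a round ends at the starting arm. Then $d=0$ and $\rho=1-(1-p)^{|S|-1}\ge\frac14\min\{1,|S|p\}$. Conversely, every patrol of $A$ has $\rho\le\min\{1,np\}$.

*Case 2.* Let $r$ be the least distance between two arms of $S$, and shuttle between two such arms. If $r=1$, the value is $\sqrt{T|S|}$. Otherwise $d=(r-1)\rho$, and the choice $\rho=(|S|/T)^{1/3}(r-1)^{-2/3}$ gives $2(|S|(r-1))^{1/3}T^{2/3}$.

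From each arm of $S$, take the first $\lfloor r/2\rfloor$ vertices of a shortest path to another arm of $S$. These paths are disjoint and mutually non-adjacent. Their alternate vertices form an independent set, so $|S|(r-1)\le4\iota$. Conversely, if $\iota\ge2$, every patrol of a maximum independent set has $d\ge\rho$, and (1) applies.

*Case 3.* A set containing the depot has value at most $\sqrt{nT}$. For any other set, either use the patrol of Case 1 or shuttle through the depot. Conversely, let $S$ consist of all arms but the depot. Then $\rho\le np+d$, so either $\rho\le2np$, or $d\ge\rho/2$ and (1) applies. ∎

### 5.1 Application: The Relay Vehicle

Case 3 describes a town with reliable roads to a depot and unreliable streets between sites. Suppose $p\ll1/n$. Up to a horizon of about $1/(n^2p^3)$, it is best to travel through the depot, and the regret grows like $T^{2/3}$. On longer missions it is better to wait for direct streets, and the regret grows like $\sqrt T$. So the optimal way to move depends on the horizon as well as on the graph law.

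## 6. Conclusion

For i.i.d. graphs, the cost of learning under local moves is determined by how often one can switch within a set of arms while rarely leaving it. For edge-Markovian graphs and long horizons, only the stationary edge probabilities matter.

Our bounds are tight only up to logarithms, and we have not addressed running time. Theorem 2 does not determine the regret at horizons where its additive term dominates.

## Appendix A. Regret Analysis: I.i.d. Graphs

We prove the upper bound of Theorem 1. Write $\Lambda=\Lambda_T(\Psi)$. We may assume $\Lambda<T$, which forces $n<T$. Put
$$
d=2\Lambda/T\le2,\qquad\sigma=4\Lambda^2/T\le4\Lambda .
$$
Every $S$ with $|S|\ge2$ then has a patrol with overhead at most $d$ and switching rate at least $|S|/\sigma$. In particular $\sigma\ge n$.

### A.1 From Patrols to Plans

**Lemma A.1.** *For each such $S$ there are a distribution $x^S$ on $S$ and a plan for $x^S$, of overhead at most $d$, whose flow $f^S_{ij}=x_i^SQ^S_{ij}$ satisfies $\sum_{i\ne j}f^S_{ij}\ge|S|/\sigma$. Moreover, any arm can be reached from any other in expected time at most $3\sigma$.*

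*Proof.* Cut the patrol at its visits to $S$. Let $N_{\rm in}f_{ij}^S$ be the expected number of pieces from $i$ to $j$. The patrol is closed, so the row and column sums of $f^S$ agree. They form a distribution $x^S$.

To define the route from $i$, consider the following measure on histories, where a history includes the internal randomness:
$$
\sum_{t\ge0}\mathbb P(t<\tau,\ a_t=i,\ \text{history up to }t\in\cdot\,).
$$
Its mass is $N_{\rm in}x_i^S$. Draw a fictitious history from its normalization, and continue the patrol on the real graphs until the next visit to $S$. Future graphs are independent of the history. These routes therefore have flow $f^S$, and the overhead and switching rate of the patrol.

For $S=\{i,j\}$ we have $f^S_{ij}=f^S_{ji}\ge1/\sigma$. Repeat the route from $i$ until it ends at $j$. By Wald's identity, this takes expected time $x^S_i\,\mathbb E\tau_i/f^S_{ij}\le(1+d)\sigma$. ∎

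### A.2 Fast Plans for Every Distribution

The next lemma is the main step. It is loosely analogous to building a tour from cycle covers of subsets (Frieze et al., 1982). Its proof uses the isotropy of spectral embeddings, as in Lee et al. (2014).

**Lemma A.2.** *Let $J=\lfloor\log_2(2nT)\rfloor+1$ and $\kappa=64\sigma J\log_2n$. Every $x$ with $\min_ix_i\ge1/(nT)$ has a $\kappa$-fast plan of overhead at most $d$.*

*Proof.* **Step 1: Mixtures.** Let
$$
\Theta=\Big\{(\theta_S)\ge0:\ \sum_S\theta_Sx^S\le x\Big\}.
$$
Each $\theta\in\Theta$ defines a plan for $x$. At $i$, follow the route of $S$ with probability $\theta_Sx_i^S/x_i$, and with the remaining probability stay for one round. Since $\sum_S\theta_S\le1$, the overhead is at most $d$. In an orthonormal basis of $L^2(x)$, the form $\mathcal E$ has matrix $M_\theta=\sum_S\theta_SM_S$, where
$$
M_S=\frac12\sum_{i,j}f_{ij}^S\Big(\frac{\mathbf e_i}{\sqrt{x_i}}-\frac{\mathbf e_j}{\sqrt{x_j}}\Big)\Big(\frac{\mathbf e_i}{\sqrt{x_i}}-\frac{\mathbf e_j}{\sqrt{x_j}}\Big)^{\!\top}.
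$$

**Step 2: Duality.** Fix $2\le m\le n$. We claim that some $\theta\in\Theta$ has
$$
\lambda_1+\dots+\lambda_m\ge\frac{m^2}{32\sigma J}.\tag{2}
$$
By Ky Fan's principle, the left side is the minimum of $\operatorname{tr}(YM_\theta)$ over symmetric $Y$ with $0\preceq Y\preceq I$ and $\operatorname{tr}Y=m$. By the minimax theorem, it suffices to fix $Y$ and show that every $v>\max_\theta\operatorname{tr}(YM_\theta)$ is at least $m^2/(32\sigma J)$.

Linear programming duality gives $u\ge0$ with $\langle u,x\rangle\le v$ and $\operatorname{tr}(YM_S)\le\langle u,x^S\rangle$ for all $S$. Put $\omega_i=1+u_i/v$ and $g_i=Y^{1/2}\mathbf e_i/\sqrt{x_i}$. Then $\sum_ix_i\omega_i\le2$, so $1\le\omega_i\le2nT$. Moreover, for all $S$,
$$
\tfrac12\sum_{i,j}f^S_{ij}\|g_i-g_j\|^2\le v\max_{i\in S}\omega_i.\tag{3}
$$

**Step 3: A separated set.** We have $\sum_ix_ig_ig_i^\top=Y$. So every subspace $U$ of dimension at most $m/2$ satisfies
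$$
\sum_ix_i\operatorname{dist}(g_i,U)^2\ge m-\dim U\ge m/2.
$$
Hence some arm $i$ is *eligible*, meaning that $\operatorname{dist}(g_i,U)^2\ge m\omega_i/4$.

Start from $U=\{0\}$. Repeatedly choose an eligible arm with the least $\omega_i$ and add $g_i$ to $U$. This selects $\lfloor m/2\rfloor+1$ distinct arms. The eligible set only shrinks, so the chosen $\omega_i$ are nondecreasing. Any two chosen arms therefore satisfy
$$
\|g_i-g_j\|^2\ge\tfrac m4\max\{\omega_i,\omega_j\}.
$$

The values $\omega_i$ fall into at most $J$ classes $[2^l,2^{l+1})$. If more than $J$ arms were chosen, let $S$ be the chosen arms in the fullest class. Otherwise let $S$ be any two chosen arms. In both cases $|S|\ge\max\{2,m/(2J)\}$, and all squared distances between distinct arms of $S$ are at least $\frac m8\max_S\omega_i$. Now (3) and Lemma A.1 give
$$
v\ge\frac12\cdot\frac{|S|}\sigma\cdot\frac m8\ge\frac{m^2}{32\sigma J}.
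$$
This proves (2), and so $\lambda_m\ge m/(32\sigma J)$ for that $\theta$.

**Step 4: All scales.** Average the vectors $\theta$ obtained for the powers of two in $[2,n]$. There are at most $\log_2n$ of them, and all the matrices are positive semidefinite. Every $m\ge2$ has such a power in $(m/2,m]$. The average therefore has $\lambda_m\ge m/\kappa$ for all $m\ge2$. ∎

### A.3 Mixing and Returns

**Lemma A.3.** *Let $Q$ be the kernel of a $\kappa$-fast plan for $x$, where $\min_ix_i\ge T^{-2}$. Let $W=(I+Q)/2$. Then*
$$
\max_{i,j}\big|W^B_{ij}/x_j-1\big|\le1/T,\qquad\sum_{r=0}^{B-1}\operatorname{tr}W^r\le2eB .
$$

*Proof.* Work in $L^2(x)$. The first bound is the standard argument for lazy nonreversible chains (Fill, 1991). Since $Q$ is a contraction, every mean-zero $g$ satisfies
$$
\|Wg\|^2\le\|g\|^2-\mathcal E(g)/2\le(1-1/\kappa)\|g\|^2.
$$
Take $g=\mathbf e_j/x_j-\mathbf 1$. This bounds $|W^B_{ij}/x_j-1|$ by $e^{-B/(2\kappa)}/\sqrt{x_ix_j}\le1/T$.

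For the second bound, let $\gamma=1-1/B$, and let $H\succ0$ be the self-adjoint part of $I-\gamma W$. If $u=(I-\gamma W)^{-1}g$, then $\langle g,u\rangle=\langle u,Hu\rangle$. Hence
$$
\langle g,u\rangle=2\langle g,u\rangle-\langle u,Hu\rangle\le\langle g,H^{-1}g\rangle.
$$
The eigenvalues of $H$ are $1/B+\gamma\lambda_m/2$. Also $\operatorname{tr}W^r\ge0$, and $\gamma^r\ge1/e$ for $r<B$. Therefore
$$
\sum_{r<B}\operatorname{tr}W^r\le e\operatorname{tr}(I-\gamma W)^{-1}\le e\operatorname{tr}H^{-1}\le e(B+4\kappa\log n)\le2eB.\qquad∎
$$

### A.4 Final Regret Bound

We show that the algorithm has regret $O(\sigma+Td+\sqrt{TB\log n})$. Since $B=O(\sigma\log n\log^2T)$, this is $O(\Lambda\log n\log T)$.

We may assume $B\le T$. Append zero losses to complete the last block, which leaves $N\le2T$ slots, and let all jobs run to completion. By random rounding we may assume that the losses are binary. Only finitely many weight vectors then occur, so the choice of plans is measurable.

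Let $\tau_s$ be the duration of job $s$, and $\tau_0$ that of the initial trip. Let $\mathcal F_k$ be generated by $(b_s,\tau_s)$ for $s\le kB$, with $\mathcal F_{-1}$ trivial. Each job uses fresh graphs. So, given $\mathcal F_{k-2}$, the sequence $(b_s)$ is a Markov chain with known kernels during blocks $k-1$ and $k$.

**Step 1: The chain tracks the weights.** As $0\le z^k_i\le1$, consecutive weight vectors agree within a factor $e$. Also $\langle w^k,\hat\ell^k\rangle\le B$ always. Hence
$$
\|w^{k-1}-w^k\|_{\rm TV}\le\langle w^{k-1},z^{k-2}\rangle\le e\eta B.
$$
By Lemma A.3, the law of the chain at the start of block $k\ge2$, given $\mathcal F_{k-2}$, is within a factor $1\pm1/T$ of $x^{k-1}$. For $k=1$ it equals $x^1$. Since $W_k$ preserves $x^k$, the following hold at the start of block $k$ and throughout it:
$$
\mu_s\le2e\,x^k,\qquad\|\mu_s-w^k\|_{\rm TV}\le2/T+e\eta B.\tag{4}
$$

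**Step 2: Few slots are late.** Suppose job $s$ ends in round $2s-1+\Delta_s$. Then $\Delta_1=\tau_0+\tau_1-1$, and for $s\ge2$,
$$
\Delta_s=\Delta_{s-1}-\mathbf 1\{\Delta_{s-1}>0\}+\tau_s-1.
$$
Summing shows that at most $\tau_0+\sum_{s=1}^N(\tau_s-1)$ slots are late. By Lemma A.1 and (4), the expectation of this number is at most $3\sigma+eNd$. The learner's average loss in slot $s$ is at most $y_s+\mathbf 1\{s\text{ is late}\}$.

**Step 3: Bias and second moment.** Since $y_s\le\bar\ell_s(b_s)$,
$$
\mathbb E\hat\ell_i^k\le\sum_{s\in\text{block }k}\bar\ell_s(i).
$$
Since $y_s\le1$,
$$
\mathbb E\Big[\sum_{s\in\text{block }k}y_s-\langle w^k,\hat\ell^k\rangle\Big]\le\mathbb E\sum_{s\in\text{block }k}\sum_i(\mu_s(i)-w^k_i)_+\le B(2/T+e\eta B).
$$
Let $V_k=\sum_iw_i^k(\hat\ell_i^k)^2$. Then
$$
V_k\le2\sum_i\sum_{s\le s'}\frac{\mathbf 1\{b_s=b_{s'}=i\}}{\mu_s(i)},
$$
where $s,s'$ range over block $k$. Lemma A.3 gives
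$$
\mathbb E[V_k\mid\mathcal F_{k-2}]\le2\sum_{s\le s'}\operatorname{tr}W_k^{s'-s}\le11B^2.
$$

**Step 4: Exponential weights.** For every arm $i$, the usual potential argument gives
$$
\sum_k\big(\langle w^{k+1},z^k\rangle-z_i^k\big)\le\log n+\tfrac12\sum_k\langle w^{k+1},(z^k)^2\rangle\le\log n+\tfrac e2\eta^2\sum_kV_k.
$$
The delay costs
$$
\langle w^k-w^{k+1},z^k\rangle\le\sum_jw_j^kz_j^{k-1}z_j^k\le\tfrac12\eta^2(eV_{k-1}+V_k),
$$
where $z^0=0$ and $V_0=0$. The truncation costs $\langle w^k,\eta\hat\ell^k-z^k\rangle\le\eta^2V_k/4$, because $(u-1)_+\le u^2/4$. Since $z^k\le\eta\hat\ell^k$, we obtain
$$
\sum_k\big(\langle w^k,\hat\ell^k\rangle-\hat\ell_i^k\big)\le\frac{\log n}\eta+4\eta\sum_kV_k.
$$

Adding Steps 2–4, half the regret is at most
$$
3\sigma+6Td+4+\frac{\log n}{\eta}+94\eta TB.
$$
The choice of $\eta$ completes the proof. ∎

## Appendix B. Regret Analysis: Edge-Markovian Graphs

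We prove the upper bound of Theorem 2. Notation in this appendix is local to it. We may assume $n\le T$ and $1/p\le T$. Set
$$
\phi=\Big(2n+\frac{6\log T}p\Big)^{-1},\quad\tau=\Big\lceil\frac{4\log T}\zeta\Big\rceil,\quad\theta=\frac1{2\tau+2},\quad q=\theta\zeta,\quad K=\tau+\lceil1/q\rceil,
$$
$$
\varepsilon=\frac{q\phi}{256n},\qquad\Gamma=\frac{2304(K+2)}{\phi\varepsilon},\qquad\eta=\sqrt{\phi/T}.
$$

### B.1 Preliminaries

Call a graph *crowded* if, at some arm $i$, the sum of $\phi/p_{ij}$ over the neighbors $j$ exceeds one. Under the stationary law, Chernoff's method bounds the probability of this by $n\exp(2np-p/\phi)\le T^{-5}$. Let $\tilde p_{ij}$ be the stationary probability that $ij$ is present and the graph is not crowded. Then $\tilde p_{ij}\ge p_{ij}/2$.

For a distribution $x>0$, define
$$
m_{ij}=\min\{x_i,x_j\},\qquad\mathcal L=\sum_{i<j}m_{ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top.
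$$
Let $\psi_{ij}$ be the solution of $\mathcal L\psi_{ij}=\mathbf e_i-\mathbf e_j$ with $\langle x,\psi_{ij}\rangle=0$. The matrix $\mathcal L$ belongs to a Metropolis chain, whose spectrum was computed by Liu (1996). We need only the following.

**Lemma B.1.**

- (a) $\sum_{i<j}m_{ij}(\ell(i)-\ell(j))\psi_{ij}=\ell-\langle x,\ell\rangle\mathbf 1$ *for every vector $\ell$.*
- (b) $\sum_kx_k|\psi_{ij}(k)|\le2$.
- (c) $\sum_{i<j}m_{ij}\sum_kx_k\psi_{ij}(k)^2\le1+\log n$.

*Proof.* In (a), both sides have $x$-mean zero and the same image under $\mathcal L$.

For (b), let $H_t$ be the semigroup of the continuous-time chain with rates $\min\{1,x_j/x_i\}$. Then
$$
x_k\psi_{ij}(k)=\int_0^\infty\big(H_t(i,k)-H_t(j,k)\big)\,dt.
$$
A fixed heaviest arm is entered from every other arm at rate one. Coupling these jumps gives $\|H_t(i,\cdot)-H_t(j,\cdot)\|_1\le2e^{-t}$.

For (c), expand in the eigenfunctions of the form $g^\top\mathcal Lg$ in $L^2(x)$. The sum equals $\sum_{l\ge2}1/\lambda_l$. If $g$ vanishes on the $l-1$ heaviest arms, then $g^\top\mathcal Lg\ge(l-1)\sum_kx_kg_k^2$. So $\lambda_l\ge l-1$ by the Courant–Fischer theorem. ∎

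### B.2 The Algorithm

**An idealized environment.** Each round is an *attempt* with probability $\theta$, decided by an independent coin. We analyze an environment with two changes.

- It tells the learner whether the graph is crowded.
- It redraws $G_t$ independently from the stationary law whenever the latest attempt before round $t$ was in round $t-\tau-1$.

The learner ignores the graph except in attempts and in the measurements defined below. Let $\mathcal F_t$ be generated by the information it has used up to round $t$. All conditional probabilities refer to the idealized environment, and the learner can compute them.

In the real environment, the learner acts as though no graph is crowded, and stops moving if it sees otherwise. It observes nothing about the graph between an attempt and the following redraw, and $|1-\alpha_{ij}-\beta_{ij}|\le1-\zeta$. So the two runs can be coupled to agree except with probability at most
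$$
T\big(T^{-5}+n^2(1-\zeta)^\tau\big)\le2/T.
$$
The idealization therefore changes the regret by at most $2$.

**Weights.** Let $w_t$ minimize $\langle w,\sum_{s<t}\hat\ell_s\rangle+F(w)$ over distributions, where
$$
F(w)=\frac1\eta\sum_iw_i\log w_i-\Gamma\sum_i\log w_i.
$$
Adding a barrier for stability follows Bubeck et al. (2018). For $t\le1$, let $w_t$ be uniform.

**Moves.** The learner stays put and sets $\hat\ell_t=0$, except as follows.

- *Attempts.* Choose type 1 or type 2 by a fair coin. Draw a target $j$ from $w_t$ for type 1, or from the distribution $\nu_t$ defined below for type 2. If $j$ is available, *jump* to it with probability $\zeta/\mathbb P(j\in L_t(a_{t-1})\mid\mathcal F_{t-1})\le1$. Given the past and the target, an attempt thus yields a jump with probability exactly $\zeta$.
- *Measurements.* Round $t>K$ is a measurement if there is no attempt in rounds $t-\tau,\dots,t$, and the latest jump had type 1 and occurred in a round $s\ge t-K$. Put $x=w_s$ and $a=a_{t-1}$. Unless $G_t$ is crowded, select at most one neighbor, choosing each neighbor $j$ with probability $\frac{\phi}{2\tilde p_{aj}}\min\{1,x_j/x_a\}$. If $j$ is selected, play $a$ or $j$ by a fair coin. With $i$ the arm played and $i'$ the other one, set
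$$
\hat\ell_t=\frac2{\phi\vartheta}\,\ell_t(i)\,\psi_{ii'},\qquad\vartheta=\tfrac12(1-\theta)^{\tau+1}\big(1-(1-q)^{K-\tau}\big)\ge\tfrac18.
$$

Call the record of attempts, types and jumps the *schedule*. Its entries are i.i.d., and the entry of round $t$ is independent of $\mathcal F_{t-1}$. Hence $\vartheta$ is the probability, given $\mathcal F_{t-K-1}$, that round $t>K$ is a measurement.

**The correction.** Let $r_{t,j}$ be the probability, given $\mathcal F_{t-1}$, that round $t$ is a measurement that selects $j$. With $x$ and $a$ as above, define
$$
\delta_t=\frac1{\phi\vartheta}\sum_jr_{t,j}\,\langle\psi_{ja},w_t-w_{t-K}\rangle\,(\mathbf e_j-\mathbf e_a),\qquad v_t=w_{t-K}+\delta_t .
$$
Here $\delta_t=0$ if round $t$ cannot be a measurement. By construction,
$$
\mathbb E\big[\langle w_t-w_{t-K},\hat\ell_t\rangle\mid\mathcal F_{t-1}\big]=\langle\delta_t,\ell_t\rangle.\tag{5}
$$

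The type 2 jumps will make the expected position equal to $\mathbb Ev_t$, up to a decaying error. To keep their target law nonnegative, we add a term of mean zero. Suppose the latest jump up to round $t$ had type 1 and occurred in a round $s\ge t-K$. Let $k_t$ be the distribution with
$$
k_t(j)=\tfrac1n\min\{1,w_s(j)/w_s(a_t)\}\qquad(j\ne a_t)
$$
and the remaining mass at $a_t$, and put $h_t=k_t-w_s$. In all other cases put $h_t=k_t=0$. Finally, set
$$
\nu_t=2v_{t-1}-w_t+\frac2q(v_t-v_{t-1})+\frac14(h_{t-1}+h_{t-2}).\tag{6}
$$

### B.3 Stability and Invariance

**Lemma B.2.** *Every $\nu_t$ is a distribution. If $|s-t|\le K+2$, then $|w_s-w_t|\le\varepsilon w_t$ coordinatewise. Moreover,*
$$
\langle w_t-w_{t+1},\hat\ell_t\rangle\le4\eta\sum_iw_t(i)\hat\ell_t(i)^2.\tag{7}
$$

*Proof.* Suppose inductively that the claim about the weights holds for indices up to $t$.

*The target law.* In the definition of $\delta_t$, Lemma B.1(b) gives $|\langle\psi_{ja},w_t-w_{t-K}\rangle|\le4\varepsilon$. Also $r_{t,j}\le nk_{t-1}(j)$ and $\sum_jr_{t,j}\le nk_{t-1}(a)$. Therefore, coordinatewise,
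$$
|\delta_t|\le\frac{32n\varepsilon}\phi\,k_{t-1}=\frac q8\,k_{t-1}.
$$
The same holds for $\delta_{t-1}$. So the terms of (6) that involve $\delta_t,\delta_{t-1},k_{t-1},k_{t-2}$ have a nonnegative sum. The remaining terms sum to at least
$$
\Big(2(1-\varepsilon)-1-\frac{4\varepsilon}q-\frac{1+\varepsilon}2\Big)w_t\ge0.
$$
The entries of $\nu_t$ sum to one, so $\nu_t$ is a distribution.

*The weights.* Lemma B.1(b) also gives $\sum_iw_t(i)|\hat\ell_t(i)|\le b:=64/\phi$. Consider a distribution $w_t+\Delta$ with $r=\max_i|\Delta_i|/w_t(i)<1$. By the optimality of $w_t$ and Taylor's theorem, moving from $w_t$ to $w_t+\Delta$ increases the objective defining $w_{t+1}$ by at least
$$
\langle\Delta,\hat\ell_t\rangle+\sum_i\Delta_i^2\Big(\frac1{4\eta w_t(i)}+\frac\Gamma{8w_t(i)^2}\Big)\ \ge\ -br+\frac{\Gamma r^2}8.\tag{8}
$$
This is positive at $r=9b/\Gamma=\varepsilon/(4K+8)$. By convexity, the relative change from $w_t$ to $w_{t+1}$ is at most this value. Compounding over $K+2$ rounds completes the induction.

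At $\Delta=w_{t+1}-w_t$, the left side of (8) is nonpositive. Hence $\sum_i\Delta_i^2/w_t(i)\le-4\eta\langle\Delta,\hat\ell_t\rangle$, and Cauchy–Schwarz gives (7). ∎

Let $\xi_t$ be the distribution from which the target of the latest jump up to round $t$ was drawn. Before the first jump, put $\xi_t=\mathbf e_{a_0}$.

**Lemma B.3.** *Condition on $\mathcal F_{s-1}$ and on a schedule for rounds $s,\dots,t$ whose only jump is in round $s$. Then $a_t$ has law $\xi_t$. If round $t$ is a measurement, then $a_{t-1}$ has law $w_s$, the graph $G_t$ is stationary, and the two are independent.*

*Proof.* The success of an attempt is independent of the past and of the target. So $a_s$ has law $\xi_s$, and conditioning on a later failed attempt does not change the law of the position. After a type 2 jump the learner does not move.

After a type 1 jump, consider the rounds between two consecutive attempts. All measurements among them occur at or after a redraw. From the redraw on, the graphs form a stationary trajectory that is independent of the position before the redraw. Given this trajectory, the kernel of each measurement is reversible with respect to $w_s$. The position therefore keeps the law $w_s$ and stays independent of the trajectory. ∎

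### B.4 Final Regret Bound

**Step 1: The expected position.** Lemma B.3 gives $\mathbb E\mathbf e_{a_t}=\mathbb E\xi_t$. It also gives $\mathbb Eh_t=0$, since $k_t$ is row $a_t$ of a kernel that preserves $w_s$. By (6),
$$
\mathbb E\xi_t=(1-q)\mathbb E\xi_{t-1}+\tfrac q2\mathbb E[w_t+\nu_t]=\mathbb Ev_t+(1-q)\mathbb E[\xi_{t-1}-v_{t-1}].
$$
Thus $\mathbb E[\xi_t-v_t]=(1-q)^t(\xi_0-v_0)$, and
$$
\sum_t\big|\mathbb E\ell_t(a_t)-\mathbb E\langle v_t,\ell_t\rangle\big|\le1/q.
$$

**Step 2: The estimates.** By Lemma B.3, a measurement uses the pair $\{i,j\}$ with conditional probability $\phi m_{ij}$. By Lemma B.1(a), for $t>K$ the vector $\mathbb E[\hat\ell_t\mid\mathcal F_{t-K-1}]$ equals $\ell_t$ plus a multiple of $\mathbf 1$. The weights $w_{t-K}$ are $\mathcal F_{t-K-1}$-measurable. Together with (5), this gives, for every fixed distribution $u$ and all $t>K$,
$$
\mathbb E\langle w_t-u,\hat\ell_t\rangle=\mathbb E\langle v_t-u,\ell_t\rangle.
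$$
Lemma B.1(c) and $w_t\le2w_s$ give
$$
\mathbb E\sum_iw_t(i)\hat\ell_t(i)^2\le64(1+\log n)/\phi.
$$

**Step 3: Summation.** For a comparator arm $i$, take $u=(1-1/T)\mathbf e_i+\mathbf 1/(nT)$. The be-the-leader inequality states that
$$
\sum_t\langle w_t-u,\hat\ell_t\rangle\le F(u)-F(w_1)+\sum_t\langle w_t-w_{t+1},\hat\ell_t\rangle.
$$
With (7) and Steps 1 and 2, the regret in the real environment is at most
$$
3+K+\frac1q+\frac{\log n}\eta+\Gamma n\log T+\frac{256\,\eta T(1+\log n)}\phi.
$$
The two terms containing $\eta$ are $O(\log n\sqrt{T/\phi})$. For the rest, note that $\Gamma=O(n/(q\phi)^2)$, $1/q=O(\zeta^{-2}\log T)$ and, as $p\ge\zeta$, $1/\phi=O(n\zeta^{-1}\log T)$. These terms are therefore $O(n^4\zeta^{-6}\log^5T)$. ∎

## Appendix C. Regret Analysis: Unknown Edge Probabilities

We prove Theorem 3. For a matrix $P'$ that need not be symmetric, let $\Psi_{P'}$ have independent directed edges. For a symmetric matrix, the learner cannot distinguish this from the undirected law, so the notation is consistent.

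**Lemma C.1.** *If $s\ge1$ and $P'\ge P/s$ entrywise, then $\Lambda_T(\Psi_{P'})\le\sqrt{2s}\,\Lambda_T(\Psi_P)$.*

*Proof.* Consider a patrol under $\Psi_P$ that is at $u$. Given its past positions, its next position has some law $(q_v)$ with $q_v\le p_{uv}$. Here we put $p_{uu}=p'_{uu}=1$.

Under $\Psi_{P'}$, scan the arms in order. If nothing has been accepted and $v$ is available, accept $v$ with probability $q_v/(2sp'_{uv}z_v)$, where $z_v=1-\sum_{v'<v}q_{v'}/(2s)\ge1/2$. Then $v$ is accepted with probability exactly $q_v/(2s)$. If nothing is accepted, stay and try again.

This reproduces the patrol, with each step taking $2s$ rounds in expectation. So $d$ is unchanged and $\rho$ is divided by $2s$. ∎

It suffices to treat a known horizon $T\ge n$. Shorter horizons are covered by the term $n/\varepsilon$. Restarting on epochs of doubling length costs a factor $O(\log T)$, since $\Lambda_{T'}\le2\Lambda_T$ for $T'\le2T$. Let $k=\lceil100\log T\rceil$.

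**The survey.** For $W=k,2k,4k,\dots$, run a depth-first search. On first reaching an arm $u$, stay there for $2W$ rounds.

- Count the appearances $N_{uv}$ of each edge during the first $W$ rounds. *Certify* $(u,v)$ if $N_{uv}\ge k$.
- Store the observations of the other $W$ rounds as a *reserve*.

The search advances and backtracks along certified edges by waiting for them to appear. Put $p'_{uv}=N_{uv}/(2kW)$ for certified pairs and $p'_{uv}=0$ otherwise. End the survey once the search reaches all arms and $\Lambda_T(\Psi_{P'})\le nW$.

By Chernoff bounds, except with probability $1/T$, all counts made before time $T$ satisfy the following. If $p_{uv}W\ge k/2$, then $N_{uv}$ is within a factor two of $p_{uv}W$. Otherwise $N_{uv}<k$. While this holds, certified pairs have
$$
p_{uv}W\ge k/2,\qquad p_{uv}/(4k)\le p'_{uv}\le p_{uv}/k,
$$
and a stage takes expected time $O(nW)$.

Fix $\varepsilon$. If the graph of $P_\varepsilon$ is disconnected, then $\Lambda_T(\Psi_{P_\varepsilon})=T$ and there is nothing to prove. Otherwise, all its edges are certified in both directions once $W\ge2k/\varepsilon$. By Lemma C.1, every stage that is started has
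$$
nW\le4nk/\varepsilon+2\sqrt{8k}\,\Lambda_T(\Psi_{P_\varepsilon}).\tag{9}
$$

**Emulating a known law.** After the survey, run the learner of Theorem 1 for $\Psi_{P'}$, using three real rounds for each of its rounds. In the first of the three, show it a thinned version of the real neighborhood and make its move. In the other two, stay put and add the observations to the reserve of the new arm. Report the average of the three losses.

The thinning uses geometric resampling (Neu and Bartók, 2013). Uncertified edges are discarded. Fix a certified pair, with probabilities $p$ and $p'$. Let $Z_1,Z_2,\dots$ be the waiting times between successes in its reserve. Keep the $j$th appearance of the edge in a first round with probability $\min\{1,p'Z_j\}$.

Every round reveals fresh edges at one arm. So we may generate the first-round bits and the reserve bits in advance, as independent infinite streams for each ordered pair. The thinned streams are then independent and i.i.d., with mean
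$$
p\,\mathbb E\min\{1,p'Z_1\}=p'-pp'\,\mathbb E(Z_1-1/p')_+\in[p'-e^{1-k},\,p'].
$$

It remains to check that $Z_j$ is known when it is needed. When the $m$th first-round bit is read, the reserve holds at least $W+2(m-1)$ bits. Apply Markov's inequality to $2^D$, where $D$ is the number of successes among the $m$ bits minus the number among these reserve bits. This gives
$$
\mathbb P(D\ge1)\le\tfrac12(1+p)^m(1-p/2)^{W+2(m-1)}\le e^{-pW/2}\le e^{-k/4}.
$$

So, except with probability $n^2T(e^{1-k}+e^{-k/4})\le1/T$, the emulated run can be coupled with an exact run under $\Psi_{P'}$. The total regret is $\tilde O(nW)$ for the final $W$, and (9) completes the proof. ∎

## Appendix D. Intrinsic Hardness of Learning Under Local Moves

Let $h=\lfloor\log_2T\rfloor+1$. Two loss sequences that differ in the best arm of round one, and vanish afterwards, show that $R_T^*\ge1/2$. Fix a learner whose worst-case regret is at most $R=2R_T^*\ge1$. If $R>T/64$, both lower bounds are immediate. So assume $R\le T/64$.

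### D.1 Forced Switching

The next lemma adapts the construction of Dekel et al. (2014). It holds for any graph process.

**Lemma D.1.** *Let $|S|\ge2$ and $a_0\in S$. There is a random loss sequence, independent of the graphs, under which the learner spends at most $2R$ rounds outside $S$ and makes at least $2^{-19}|S|T^2/(Rh)^2$ switches, both in expectation.*

*Proof.* **The losses.** Let $\pi(t)$ be $t$ with its lowest nonzero binary digit removed. Put $X_0=0$ and $X_t=X_{\pi(t)}+\xi_t$, where the $\xi_t$ are independent centered Gaussians of variance $1/(128h)$. Each $X_t$ is a sum of at most $h$ of them, so $\mathbb P(|X_t|>1/4)\le1/8$ by Chebyshev's inequality. Each round belongs to at most $h$ of the dyadic intervals $(\pi(t),t]$.

Let $\epsilon=16R/T\le1/4$. Under $\mathbb P_0$, put $Y_t(j)=1/2+X_t$. Under $\mathbb P_i$, for $i\in S$, put
$$
Y_t(j)=1/2+X_t-\epsilon\big(\mathbf 1\{j=i\}-\mathbf 1\{a_0=i\}\big).
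$$
For $j\in S$, the loss is obtained by clipping $Y_t(j)$ to $[0,1]$ and halving it. Arms outside $S$ have loss one. Under $\mathbb P_0$, rounds in $S$ cost nothing and rounds outside $S$ cost at least $1/2$. This proves the first claim.

**Information.** Let $u_t$ be the latest arm of $S$ occupied up to round $t$. Let $M_i$ count the switches into or out of $i$. Consider the transcript made of the graphs, the learner's randomness and the values $Y_t(u_t)$. It determines the play, and $Y_0(u_0)=1/2$ under every law.

Given the earlier transcript, $Y_t(u_t)-Y_{\pi(t)}(u_{\pi(t)})$ is Gaussian with variance $1/(128h)$. Its means under $\mathbb P_0$ and $\mathbb P_i$ differ by $\epsilon$ if exactly one of $u_t,u_{\pi(t)}$ equals $i$, and agree otherwise. The former happens for at most $hM_i$ values of $t$. By the chain rule, the laws of the transcript satisfy
$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)\le64\,\epsilon^2h^2\,\mathbb E_0M_i .
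$$

**Regret.** Let $N_i$ be the number of plays of $i$. At least $|S|-1\ge|S|/2$ arms of $S$ have $\mathbb E_0N_i\le T/2$. Fix such an arm. Under $\mathbb P_i$ it is optimal in every round, and playing another arm costs at least $\epsilon/2$ whenever $|X_t|\le1/4$. Therefore
$$
R\ge\frac\epsilon2\Big(T-\mathbb E_iN_i-\frac T8\Big)\ge8R\Big(\frac38-\|\mathbb P_0-\mathbb P_i\|_{\rm TV}\Big).
$$
So the total variation distance is at least $1/4$, and Pinsker's inequality gives $\mathrm{KL}\ge1/8$. Thus $\mathbb E_0M_i\ge2^{-17}T^2/(Rh)^2$. Summing over these arms counts each switch at most twice. ∎

### D.2 Lower Bound for i.i.d. Graphs

First we bound travel times. Simulate the learner on losses equal to zero at an arm $j$ and one elsewhere. By Markov's inequality, from any start it reaches $j$ within $\lceil2R\rceil\le3R$ rounds with probability at least $1/2$. Restarting after each failure reaches $j$ in expected time at most $6R$.

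Now fix $S$. Simulate the learner for $T$ rounds on the losses of Lemma D.1, and then return to $a_0$. This is a patrol of $S$ with
$$
T/2\le N_{\rm in}\le2T,\qquad N_{\rm out}\le8R,\qquad N_{\rm sw}\ge2^{-19}|S|T^2/(Rh)^2.
$$
Hence $Td+\sqrt{T|S|/\rho}\le16R+2^{10}Rh$. As $S$ was arbitrary, $\Lambda_T\le2^{12}hR_T^*$. This completes the proof of Theorem 1. ∎

### D.3 Lower Bound for Edge-Markovian Graphs

Apply Lemma D.1 with $S=A$. There are at most $T$ switches, so $R\ge c\sqrt{nT}/h$.

Next, apply it to the two ends of an edge with stationary probability $p$. Each switch either occurs while that edge is present or immediately follows a round outside $S$. So
$$
2^{-18}\,T^2/(Rh)^2\le pT+2R.
$$
It follows that $R\ge c\min\{\sqrt{T/p},\,T^{2/3}\}/h$. For $T\ge p^{-3}$ the minimum is $\sqrt{T/p}$. Combining the two bounds completes the proof of Theorem 2. ∎
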